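\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\LARGE\bf A Short Proof of Accelerated Learning with Discrete-Time High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Annaswamy proved that two discrete-time high-order tuners, of heavy ball and of Nesterov type, have bounded estimates that converge exponentially under persistent excitation. We prove both theorems by one short argument, with no case distinctions and no free parameters. The two tuners satisfy the same one-step inequality, and the Lyapunov function is estimated at the step of each excitation window where it decreases least. The argument covers all the gains in the original theorems and gives a larger exponent, in closed form.
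\end{abstract}

\section{Introduction}
\label{sec:intro}

An adaptive estimator is judged by how quickly its predictions become accurate and by how quickly its parameters approach their true values \cite{NA05,GS84}. The second property, learning, needs sufficiently rich data. For gradient laws, persistent excitation has long been known to make learning exponentially fast \cite{SM76,AJ82}. This paper concerns the corresponding fact for high-order tuners, in which a filter separates the gradient update from the estimate.

Morse \cite{Morse92} introduced these tuners in continuous time, where their parameter convergence was studied in \cite{Ortega93,LT22}. Discrete-time versions, modeled on the methods of Polyak \cite{Polyak64} and Nesterov \cite{Nesterov83}, were shown to be stable for time-varying regressors by Gaudio et al.\ \cite{Gaudio21}. The stability analysis was carried over to convex losses in \cite{MA21}, and to adaptive control, with more freedom in the gains, in \cite{FA22}.

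Cui and Annaswamy \cite{CA22} established exponential parameter convergence under persistent excitation, which they call accelerated learning, for the heavy ball (HB) tuner and the Nesterov (NA) tuner. They treat the two separately. Each proof begins with a long expansion of the Lyapunov increment and then splits into cases, three for HB and four for NA, according to thresholds that remain in the final rate. Their later paper \cite{CA23} treats a different algorithm, in which the contraction comes from a time-varying gain matrix with forgetting. We know of no earlier simplification of the proofs in \cite{CA22}.

Here we prove both theorems of \cite{CA22}, including their rates, from the triangle and Cauchy--Schwarz inequalities. The difficulty is that excitation gives information about only one of the two states of the tuner, while the Lyapunov function also contains the gap between them. Two observations deal with this. First, both tuners shrink the gap according to the same inequality, \eqref{eq:key} below, so that NA needs only one short computation beyond HB. Second, at the step of a window where the Lyapunov function decreases least, the gap is automatically small. Applying the excitation condition to the state at that step removes all the cases.

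The other ingredients are known. The Lyapunov function is that of \cite{Gaudio21}, and the cancellation of cross terms in \eqref{eq:identity} also occurs in \cite{CA23}. Freezing the parameter error over a window and bounding its drift is the classical device for gradient laws \cite{SM76,AJ82}, and is used in Case 1(b) of both proofs in \cite{CA22}. Inequality \eqref{eq:lms} is a standard energy estimate for a least-mean-squares step; see \cite{HSK96}. All of these are derived below where they are needed.

Section \ref{sec:problem} fixes the setting. Sections \ref{sec:hb} and \ref{sec:na} treat HB and NA, respectively. Section \ref{sec:examples} evaluates the rate on two examples, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

The plants of \cite{CA22} are linear in their unknown parameters and are written there as
\begin{equation}
  y_k=\phi_k^\top\theta^*,\qquad k\geq 0,
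\end{equation}
with a measured output $y_k\in\R$, a measured regressor $\phi_k\in\R^n$ and an unknown constant $\theta^*\in\R^n$. Nothing else about the plant will be needed. The loss of an estimate $\theta$, its gradient and the normalizing signal are
\begin{equation}
  L_k(\theta)=\tfrac12(\phi_k^\top\theta-y_k)^2,\qquad
  \nabla L_k(\theta)=\phi_k\phi_k^\top(\theta-\theta^*),\qquad
  \N_k=1+\|\phi_k\|^2 .
\end{equation}
In terms of the normalized regressor $\psi_k=\phi_k/\sqrt{\N_k}$, we have
\begin{equation}
  \label{eq:grad}
  \frac{\nabla L_k(\theta)}{\N_k}=\psi_k\psi_k^\top(\theta-\theta^*),\qquad \|\psi_k\|\leq 1 .
\end{equation}

\begin{definition}
\label{def:pe}
Let $T\geq1$ be an integer and let $\epsilon>0$. A bounded regressor is \emph{persistently exciting} (PE) with window $T$ and level $\epsilon$ if
\begin{equation}
  \frac1T\sum_{i=k}^{k+T-1}|\phi_i^\top w|\geq\epsilon
  \qquad\text{for all $k\geq0$ and all unit vectors $w\in\R^n$.}
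\end{equation}
\end{definition}

This is Definition 2.1 of \cite{CA22}, where the window is called $\Delta T$ and $\phi_i$ is misprinted as $\phi_k$. Boundedness is assumed there through the constant
\begin{equation*}
  \epsilon_1=\frac{\epsilon}{\sup_k\sqrt{\N_k}} ,
\end{equation*}
which enters both rates. A PE regressor satisfies
\begin{equation}
  \label{eq:pe}
  T\epsilon_1\|w\|\leq\sum_{i=k}^{k+T-1}|\psi_i^\top w|
  \qquad\text{for all $k\geq0$ and $w\in\R^n$,}
\end{equation}
and in particular $0<\epsilon_1\leq1$. We write $\ell_\infty$ for the space of bounded sequences.

\section{Main Result 1: A Short Proof for the Heavy Ball Method}
\label{sec:hb}

The HB tuner moves the estimate $\theta_k$ toward an auxiliary state $\vartheta_k$, which is in turn driven by the gradient:
\begin{align}
  \theta_{k+1}&=\theta_k-\beta(\theta_k-\vartheta_k),\label{eq:hb}\\
  \vartheta_{k+1}&=\vartheta_k-\gamma\frac{\nabla L_k(\theta_{k+1})}{\N_k}.\label{eq:aux}
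\end{align}
The initial values are arbitrary. The error is measured by
\begin{equation}
  \label{eq:lyap}
  V_k=\frac1\gamma\|\vartheta_k-\theta^*\|^2+\frac1\gamma\|\theta_k-\vartheta_k\|^2,
\end{equation}
and the rate will be expressed through the single constant
\begin{equation}
  \label{eq:rho}
  \rho=\frac{\gamma T\epsilon_1^2}{(1+\gamma T)^2}.
\end{equation}

\begin{theorem}
\label{thm:hb}
Let $0<\beta<2$ and $0<\gamma\leq\beta(2-\beta)/8$. For the tuner \eqref{eq:hb}--\eqref{eq:aux}:
\begin{itemize}
\item[(i)] $V_k$ is nonincreasing for every regressor, so $\vartheta_k-\theta^*\in\ell_\infty$ and $\theta_k-\vartheta_k\in\ell_\infty$;
\item[(ii)] if the regressor is PE, then $V_k\leq\exp\left(-\frac23\rho\lfloor k/T\rfloor\right)V_0$ for all $k\geq0$.
\end{itemize}
\end{theorem}

Since $\|\theta_k-\theta^*\|^2\leq2\gamma V_k$, part (ii) gives exponential convergence of the estimate. Theorem 3.1 of \cite{CA22} has the same gains and, in place of $\frac23\rho$, the exponent
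\begin{equation}
  \label{eq:oldhb}
  \mu=\min\left\{\frac{11\lambda\gamma\eta^2}{8T},\;
  \frac{21}{32}\,\frac{\lambda\gamma T(\epsilon_1-\gamma\eta|1-\beta|)^2}{(1+\gamma T)^2},\;
  \frac{11(1-\lambda)\gamma}{8T}\right\},
\end{equation}
where $0<\lambda<1$, $\eta>0$ and $\gamma\eta|1-\beta|<\epsilon_1$. The second entry is at most $\frac{21}{32}\rho<\frac23\rho$. Theorem \ref{thm:hb} therefore implies that theorem for every admissible $\lambda$ and $\eta$.

\begin{proof}
Write
\begin{gather*}
  x_k=\vartheta_k-\theta^*,\qquad z_k=\theta_k-\vartheta_k,\qquad s_k=\theta_{k+1}-\vartheta_k,\\
  p_k=\psi_k^\top x_k,\qquad q_k=\psi_k^\top s_k,\qquad e_k=p_k+q_k .
\end{gather*}
The condition on the gains says that $(1-\beta)^2\leq1-8\gamma$, so $\gamma\leq\frac18$. By \eqref{eq:hb}, $s_k=(1-\beta)z_k$, and hence
\begin{equation}
  \label{eq:key}
  \|s_k\|^2\leq(1-8\gamma)\|z_k\|^2+\frac\gamma6\,p_k^2 .
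\end{equation}
The last term is not needed for HB; it is included to cover NA as well. From here on, the only properties of the tuner that we use are \eqref{eq:aux}, \eqref{eq:key} and $0<\gamma\leq\frac18$.

\textbf{One step.}
By \eqref{eq:grad} and \eqref{eq:aux},
\begin{equation}
  \label{eq:dyn}
  x_{k+1}=x_k-\gamma e_k\psi_k,\qquad z_{k+1}=s_k+\gamma e_k\psi_k .
\end{equation}
Taking squared norms and using $e_k(p_k-q_k)=p_k^2-q_k^2$, we find
\begin{equation}
  \label{eq:identity}
  V_k-V_{k+1}=\frac{\|z_k\|^2-\|s_k\|^2}{\gamma}+2p_k^2-2q_k^2-2\gamma\|\psi_k\|^2e_k^2 .
\end{equation}
Put $h=\|z_k\|^2+p_k^2/48$. From \eqref{eq:key}, $\gamma\leq\frac18$ and the inequality $(p+q)^2\leq\frac43p^2+4q^2$,
\begin{equation*}
  \frac{\|z_k\|^2-\|s_k\|^2}{\gamma}\geq8h-\tfrac13p_k^2,\qquad
  q_k^2\leq\|s_k\|^2\leq h,\qquad
  e_k^2\leq\tfrac43p_k^2+4h .
\end{equation*}
Inserting these three bounds and $2\gamma\|\psi_k\|^2\leq\frac14$ in \eqref{eq:identity} gives
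\begin{equation}
  \label{eq:decrease}
  V_k-V_{k+1}\geq\tfrac43p_k^2+5h\geq\max\left\{p_k^2,\;e_k^2,\;4\|z_k\|^2\right\},
\end{equation}
which proves (i).

\textbf{One window.}
Fix $k\geq0$, and let $I=\{k,\dots,k+T-1\}$ and $D=V_k-V_{k+T}$. By \eqref{eq:decrease} and the Cauchy--Schwarz inequality,
\begin{equation*}
  \sum_{i\in I}|p_i|\leq\sqrt{TD},\qquad \sum_{i\in I}|e_i|\leq\sqrt{TD}.
\end{equation*}
Choose $j\in I$ for which $V_j-V_{j+1}$ is smallest. Then $4\|z_j\|^2\leq D/T$ by \eqref{eq:decrease}. By \eqref{eq:dyn}, every $i\in I$ satisfies $\|x_j-x_i\|\leq\gamma\sum_{l\in I}|e_l|\leq\gamma\sqrt{TD}$. Thus \eqref{eq:pe} with $w=x_j$ yields
\begin{equation*}
  T\epsilon_1\|x_j\|\leq\sum_{i\in I}|\psi_i^\top x_j|
  \leq\sum_{i\in I}\bigl(|p_i|+\|x_j-x_i\|\bigr)\leq(1+\gamma T)\sqrt{TD},
\end{equation*}
that is, $\|x_j\|^2\leq\gamma D/\rho$. Since $\epsilon_1\leq1$, we have both $\rho\leq\gamma T$ and $\rho\leq\frac14$. Together with (i), this gives
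\begin{equation*}
  V_k\leq V_j+D\leq\frac D\rho+\frac{D}{4\gamma T}+D\leq\frac{3D}{2\rho}.
\end{equation*}
Hence $V_{k+T}=V_k-D\leq(1-\frac23\rho)V_k\leq\exp(-\frac23\rho)V_k$. Applying this to successive windows starting at $0$, and (i) to the remaining steps, proves (ii).
\end{proof}

\begin{remark}
The proof in \cite{CA22} works with the state at the start of the window, and its cases ask which part of $V$ is large there. At that instant, \eqref{eq:decrease} gives only $4\|z_k\|^2\leq D$. Moving to the index $j$ improves this bound by a factor $T$ and changes $V$ by at most $D$. For this reason our rate has no counterpart of the third entry of \eqref{eq:oldhb}.
\end{remark}

\section{Main Result 2: A Short Proof for Nesterov's Acceleration}
\label{sec:na}

The NA tuner of \cite{Gaudio21} takes a gradient step in $\theta_k$ before performing the HB update:
\begin{equation}
  \label{eq:na}
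  \begin{split}
  \bar\theta_k&=\theta_k-\gamma\beta\frac{\nabla L_k(\theta_k)}{\N_k},\\
  \theta_{k+1}&=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k),\\
  \vartheta_{k+1}&=\vartheta_k-\gamma\frac{\nabla L_k(\theta_{k+1})}{\N_k}.
  \end{split}
\end{equation}
We keep $V_k$ and $\rho$ from \eqref{eq:lyap} and \eqref{eq:rho}.

\begin{theorem}
\label{thm:na}
Let $0<\beta\leq\frac43$ and $0<\gamma\leq\beta(2-\beta)/8$. For the tuner \eqref{eq:na}:
\begin{itemize}
\item[(i)] $V_k$ is nonincreasing for every regressor, so $\vartheta_k-\theta^*\in\ell_\infty$ and $\theta_k-\vartheta_k\in\ell_\infty$;
\item[(ii)] if the regressor is PE, then $V_k\leq\exp\left(-\frac23\rho\lfloor k/T\rfloor\right)V_0$ for all $k\geq0$.
\end{itemize}
\end{theorem}

Theorem 4.1 of \cite{CA22} makes the stronger assumptions $0<\beta<1$ and $0<\gamma\leq\beta(2-\beta)/(8+\beta^2)$. Its exponent is the minimum of four numbers, one of which is
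\begin{equation*}
  \frac{9}{16}\,\frac{\lambda\gamma T\,[\epsilon_1-\gamma\eta(1-\beta)]^2}{(1+\gamma T)^2},
  \qquad\text{where } 0<\lambda<1 \text{ and } 0<\gamma\eta(1-\beta)<\epsilon_1 .
\end{equation*}
(The constant $\epsilon_1$ is called $\epsilon_2$ there.) This number is at most $\frac9{16}\rho<\frac23\rho$, so Theorem \ref{thm:na} implies that theorem for every choice of its free parameters.

\begin{proof}
Use the notation of the previous proof. The update \eqref{eq:aux} is unchanged, and again $(1-\beta)^2\leq1-8\gamma$ and $\gamma\leq\frac18$. It therefore suffices to verify \eqref{eq:key}.

Let $r=\psi_k^\top(\theta_k-\theta^*)$. Then $\bar\theta_k-\vartheta_k=z_k-\gamma\beta r\psi_k$ and $\psi_k^\top z_k=r-p_k$. Since $\gamma\beta\|\psi_k\|^2\leq1$,
\begin{equation}
  \label{eq:lms}
  \|\bar\theta_k-\vartheta_k\|^2\leq\|z_k\|^2-2\gamma\beta r(r-p_k)+\gamma\beta r^2
  \leq\|z_k\|^2+\gamma\beta p_k^2 ,
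\end{equation}
where the last step is $2rp_k-r^2\leq p_k^2$. Now $s_k=(1-\beta)(\bar\theta_k-\vartheta_k)$, and
\begin{equation*}
  \beta(1-\beta)^2=\tfrac4{27}-\left(\beta-\tfrac13\right)^2\left(\tfrac43-\beta\right)\leq\tfrac16 .
\end{equation*}
Multiplying \eqref{eq:lms} by $(1-\beta)^2$ thus gives \eqref{eq:key}.
\end{proof}

\begin{remark}
In \cite{CA22}, the decrease of $V_k$ under NA is bounded in terms of $\bar\theta_k-\vartheta_k$, whereas $V_k$ contains $\theta_k-\vartheta_k$. Passing from one to the other over a window takes two subcases and a further drift estimate. Inequality \eqref{eq:lms} eliminates $\bar\theta_k$ at the outset, so none of this is needed.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}

The following values are computed in closed form and play no part in the proofs.

\subsection{The Exact Rate with a Constant Input}
Take $n=1$, $\phi_k=1$, $T=1$, $\epsilon=1$, $\beta=1$ and $x_0\neq0$. Both tuners reduce to $x_{k+1}=(1-\gamma/2)x_k$ and $z_{k+1}=\gamma x_k/2$. Thus $V_k$ decays with exponent $-2\ln(1-\gamma/2)$, while $\rho=\gamma/(2(1+\gamma)^2)$. The ratio of these numbers tends to $2$ as $\gamma\to0$. Hence the factor $\frac23$ in Theorems \ref{thm:hb} and \ref{thm:na} cannot be replaced by any constant larger than $2$.

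\subsection{The Guaranteed Rates with a Periodic Input}
Let $\phi_k$ cycle through the coordinate vectors of $\R^3$, holding each for $M\geq4$ steps. This regressor is PE with $T=3M$ and $\epsilon=\frac13$, so $\epsilon_1^2=\frac1{18}$. With $\beta=\frac12$ and $\gamma=1/T$, both theorems give the exponent $\frac23\rho=\frac1{108}$ for every $M$. The exponent \eqref{eq:oldhb} is below $11/(8T^2)$ for all $\lambda$ and $\eta$. The ratio of the new HB exponent to the old one is therefore unbounded, and it exceeds $600$ at $M=100$.

\section{Conclusion}
\label{sec:conclusion}

Boundedness and exponential learning for the HB and NA tuners both follow from inequality \eqref{eq:key}. It makes the decrease of the Lyapunov function dominate the squared output errors and the squared gap between the two states. One application of the excitation condition then gives a contraction over each window. This recovers both theorems of \cite{CA22} with a larger exponent and, for NA, a wider range of gains. The same proof applies to any other rule for $\theta_{k+1}$ that satisfies \eqref{eq:key} and is paired with the update \eqref{eq:aux} for some $0<\gamma\leq\frac18$.

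\end{document}
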